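# On Uniform Ensemble Controllability of Two-Parameter Linear Ensemble Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study uniform ensemble controllability (UEC) of linear ensembles whose parameter ranges over a compact planar set with nonempty interior. Real-analytic ensembles of this kind are known to be uncontrollable. We show that, for every finite $k$, some such ensemble is uniformly controllable with a $C^k$ control matrix and $k+2$ inputs. Fewer inputs never suffice, even in $L^1$, if the drift is of class $C^{\max(k,1)}$. In particular, no $C^\infty$ ensemble on such a set is controllable.

We then consider smooth diagonalizable drifts in real Jordan form whose eigenvalues are local diffeomorphisms and whose largest spectral multiplicity $\mu$ is attained in the interior. For these drifts, the least number of inputs with a $C^k$ control matrix is exactly $\mu(\lfloor k/2\rfloor+1)+\lceil k/2\rceil+1$, and UEC is generic exactly when there are more than $\mu(k+1)$ inputs.

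Finally, an arbitrary $C^k$ drift on a compact subset of $\mathbb R^d$, diagonalizable or not, can be made uniformly controllable by a $C^k$ control matrix if and only if its spectral multiplicity is bounded.

## 1. Introduction

In ensemble control, a single open-loop signal has to steer a whole family of systems. For linear systems with one real parameter, many conditions for UEC are available [7, 10, 11]. Physical populations, however, usually vary in more than one parameter. Oscillators, for instance, differ in both frequency and damping.

Miao, Cheng, and Li [12] approached UEC through the Stone–Weierstrass theorem for modules. They treated one-parameter diagonalizable ensembles whose reachable set is invariant under the adjoint $A^*$ of the drift. For these, UEC is equivalent to a rank condition on finite subensembles. They also showed that the method can fail without this invariance. It is natural to ask how many additional inputs compensate for its absence.

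The question is most acute with two parameters, because the spectrum can then fill a region of the plane. Dirr and Schönlein [7] proved that one input never gives UEC on a planar set with interior. Chen [5] took up the problem of whether controllable linear ensembles exist over multi-dimensional parameter spaces at all. He proved that real-analytic ones are never $L^q$-controllable for $2\le q\le\infty$, whatever the number of inputs; see also [6] for related obstructions. Bram's theorem [3] gives $L^2$-controllable examples with a merely measurable control vector. To our knowledge, no uniformly controllable example was known.

We show that such examples exist, and we determine how the number of inputs depends on smoothness. For $r\ge1$ and $k\ge0$, put

$$
N(r,k)=r\left(\left\lfloor \tfrac k2\right\rfloor+1\right)+\left\lceil \tfrac k2\right\rceil+1,
\qquad\text{so that}\qquad N(1,k)=k+2. \tag{1.1}
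$$

Our results are the following.

- Suppose a diagonalizable $C^k$ ensemble in real Jordan form satisfies the rank condition with $r$ inputs. Then its control matrix can be extended to a $C^k$ matrix with $N(r,k)$ columns that gives UEC (Theorem 3.5). The new columns are obtained from the old ones by applying functions of $A+A^*$.
- On a planar set with interior, $L^1$-controllability with a $C^k$ control matrix and any $C^{\max(k,1)}$ drift requires at least $k+2$ inputs, and this bound is attained (Theorem 4.3). So Chen's theorem extends to $C^\infty$ ensembles and to $L^1$, and it fails in every finite smoothness class.
- For the regular drifts of Definition 4.4, with spectral multiplicity $\mu$, the exact number of inputs is $N(\mu,k)$. UEC is generic in $C^k$ precisely from $\mu(k+1)+1$ inputs on (Theorem 4.5).
- An arbitrary $C^k$ drift, with $k$ finite, admits a $C^k$ control matrix giving UEC if and only if its spectral multiplicity is bounded (Theorem 5.1). Eigenvalue crossings and Jordan blocks are allowed here.

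Several ingredients come from earlier work. The use of modules over the spectrum is from [12], and the reduction to a scalar normal form follows [5]. Lemma 3.1 adapts the classical construction of cyclic vectors for normal operators [3]. Iterated Cauchy transforms are a standard tool for modules of rational functions [4, 13, 15].

Section 2 fixes notation. Section 3 constructs the control vector fields, and Section 4 proves the matching lower bounds. Section 5 treats arbitrary drifts. An auxiliary lemma is proved in the appendix.

## 2. Preliminaries

Throughout, $K\subset\mathbb R^d$ is compact and $k\in\mathbb N=\{0,1,2,\dots\}$. The space $C^k(K)$ consists of the restrictions to $K$ of functions on $\mathbb R^d$ with bounded continuous derivatives up to order $k$. It carries the quotient norm. The notation $C^{k,\theta}$ means that the derivatives of order $k$ are locally $\theta$-Hölder. We consider

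$$
\frac{\mathrm d}{\mathrm dt}X(t,\beta)=A(\beta)X(t,\beta)+B(\beta)u(t),\qquad \beta\in K, \tag{2.1}
$$

where $A\in C(K,\mathbb R^{n\times n})$, $B=[b_1,\dots,b_m]\in C(K,\mathbb R^{n\times m})$, and $u$ is real and piecewise constant.

**Definition 2.1 (Ensemble Controllability).** The pair $(A,B)$ is *uniformly ensemble controllable* if every continuous initial state can be steered in finite time arbitrarily close, in the sup-norm, to every continuous target state. For $1\le q<\infty$, *$L^q$-controllability* is defined in the same way on $L^q(K,\mathbb R^n)$.

By [16] and complexification (see [7]), these properties hold if and only if

$$
\mathcal L=\Big\{\sum_{j=1}^m p_j(A)b_j:\ p_j\in\mathbb C[z]\Big\}
$$

is dense in $C(K,\mathbb C^n)$ or in $L^q(K,\mathbb C^n)$, respectively. Thus UEC implies $L^q$-controllability, which implies $L^1$-controllability.

**Definition 2.2 (Spectral Multiplicity and Rank Condition).** Let $\mathcal K$ be the union of the spectra of the matrices $A(\beta)$. Let $\gamma^{-1}(\eta)$ be the set of $\beta\in K$ for which $\eta$ is an eigenvalue of $A(\beta)$. Put

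$$
\mu(\eta)=\sum_{\beta\in\gamma^{-1}(\eta)}\dim_{\mathbb C}\ker(A(\beta)-\eta I),
\qquad \mu(A)=\sup_{\eta\in\mathcal K}\mu(\eta).
$$

We call $\mu(A)$ the *spectral multiplicity*. The *rank condition* holds if, for every $\eta\in\mathcal K$, the set $\gamma^{-1}(\eta)$ is finite and the subensemble that it indexes is controllable. Equivalently, the ensemble controllability matrix of [12] has full row rank for every $\eta$.

Under UEC every finite subensemble is controllable. The Hautus test then gives $\mu(A)\le m$, and the rank condition follows.

We use the Stone–Weierstrass theorem for modules [14] in the following special case.

**Theorem 2.3.** *Let $Z$ be a compact Hausdorff space, and let $\xi:Z\to\mathbb C$ be continuous with finite fibers. Suppose that $g_1,\dots,g_r\in C(Z,\mathbb C^n)$, restricted to any fiber, span all $\mathbb C^n$-valued functions on that fiber. Then the sums $\sum_j (h_j\circ\xi)g_j$, with $h_j:\mathbb C\to\mathbb C$ continuous, are dense in $C(Z,\mathbb C^n)$.*

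As in [12], a diagonalizable drift is in *real Jordan form* if

$$
A=\operatorname{diag}\{\lambda_1,\dots,\lambda_{n_1},G(\alpha_1,\omega_1),\dots,G(\alpha_{n_2},\omega_{n_2})\},
\qquad G(\alpha,\omega)=\begin{bmatrix}\alpha&-\omega\\ \omega&\alpha\end{bmatrix}, \tag{2.2}
$$

where the $\lambda_j,\alpha_j,\omega_j$ are real functions of $\beta$.

In each $2\times2$ block we pass to the coordinates $x_1\pm\mathrm ix_2$. This identifies $C(K,\mathbb C^n)$ with $C(Z)$, where $Z=K\times\{1,\dots,n\}$. The drift becomes multiplication by the eigenvalue function $\xi:Z\to\mathcal K$, and the diagonal matrix $\frac12(A+A^*)$ becomes multiplication by $\Re\xi$. The control matrix becomes a row $b=(b_1,\dots,b_m)$ of functions on $Z$, and

$$
\mathcal L=\{b\,p(\xi):\ p\in\mathbb C[z]^m\}.
$$

The fiber $Z_\eta=\xi^{-1}(\eta)$ has $\mu(\eta)$ points. By the Hautus test, the rank condition says that all fibers are finite and

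$$
\operatorname{rank}\,[\,b_j(x)\,]_{x\in Z_\eta,\ 1\le j\le m}=\mu(\eta)\qquad\text{for all }\eta\in\mathcal K. \tag{2.3}
$$

We write $z=\alpha+\mathrm i\omega$ and $\bar\partial=\partial_\alpha+\mathrm i\partial_\omega$, omitting the customary factor $\frac12$. Thus $\bar\partial\big(p(z)f(\alpha)\big)=p(z)f'(\alpha)$ for holomorphic $p$.

## 3. UEC of Diagonalizable Ensembles through Finitely Smooth Control Vector Fields

In this section, we first solve an approximation problem on a square $Q=[-R,R]^2\subset\mathbb C$ and then transfer the solution to ensembles. A family of functions on $Q$ *generates* a function space if its linear combinations with coefficients in $\mathbb C[z]$ are dense in that space. All our generators will be real and will depend on $\alpha$ alone.

**Lemma 3.1.** *There is a measurable function $w:\mathbb R\to[0,1]$ such that $w(\alpha)$ generates $L^3(Q)$.*

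*Proof.* Choose disjoint compact nowhere dense sets $C_1,C_2,\ldots\subset[-R,R]$ whose union has full measure. The compact set $S_j=(C_1\cup\dots\cup C_j)\times[-R,R]$ has empty interior and connected complement. By Lavrentiev's theorem [9], polynomials in $z$ are therefore dense in $C(S_j)$.

Let $(g_j)$ be a sequence that lists every member of a countable dense subset of $C(Q)$ infinitely often. We set $w=\varepsilon_j$ on $C_j$ and $w=0$ elsewhere, with constants chosen recursively from $\varepsilon_1=1$.

Once $\varepsilon_1,\dots,\varepsilon_j>0$ are fixed, $w$ is continuous and positive on $S_j$. Choose a polynomial $p_j$ with $|p_jw-g_j|\le1/j$ on $S_j$. Then choose $0<\varepsilon_{j+1}\le\varepsilon_j$ with $\varepsilon_{j+1}\sup_Q|p_j|\le1/j$. The resulting function satisfies $|p_jw|\le 1/j$ on $Q\setminus S_j$, so

$$
\|p_jw-g_j\|_{L^3(Q)}\le |Q|^{1/3}/j+\|g_j\|_{L^3(Q\setminus S_j)}.
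$$

The right side tends to zero along any subsequence on which $g_j$ is a fixed function. ∎

Next, we integrate generators. For $\ell\ge1$, let

$$
E_\ell(z)=\frac{\bar z^{\,\ell-1}}{2^\ell\pi(\ell-1)!\,z},\qquad T_\ell h=E_\ell*(\mathbf 1_Qh).
$$

The function $E_\ell$ is a fundamental solution of $\bar\partial^\ell$. Its derivatives of order less than $\ell$ are $O(1/|z|)$ near the origin, so they lie in $L^{3/2}_{\rm loc}$. Hence $T_\ell:L^3(Q)\to C^{\ell-1}(Q)$ is bounded. We write $\mathbf e_1,\dots,\mathbf e_r$ for the standard basis of $\mathbb R^r$.

**Lemma 3.2.** *Let $0\le\sigma<\ell$ be integers, and let $\mathcal F$ be a finite family of $C^{\ell-1,1}$ functions from $\mathbb R$ to $\mathbb R^r$. Let $\mathcal M$ be the closed subspace of $C^\sigma(Q,\mathbb C^r)$ generated by $\mathcal F$ together with the functions $\alpha^j\mathbf e_i$, where $j<\ell$ and $i\le r$. Let $\mathcal N$ be the closed subspace of $L^3(Q,\mathbb C^r)$ generated by the derivatives $f^{(\ell)}$, $f\in\mathcal F$. Then:*

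1. *$T_\ell\mathcal N\subset\mathcal M$.*
2. *If $T_\ell\varphi\in\mathcal M$ for all $\varphi\in C_c^\infty(\operatorname{int}Q,\mathbb C^r)$, then $\mathcal M=C^\sigma(Q,\mathbb C^r)$.*

*Proof.* Let $\mathcal P$ be the space of $g\in C^\sigma(Q,\mathbb C^r)$ with $\bar\partial^\ell g=0$ in $\operatorname{int}Q$, in the sense of distributions. We first show that $\mathcal P\subset\mathcal M$.

For $g\in\mathcal P$, the function $h=\bar\partial^{\ell-1}g$ is holomorphic. Subtracting $\alpha^{\ell-1}h/(\ell-1)!$ and repeating, we get $g=\sum_{j<\ell}\alpha^jh_j$ with $h_j$ holomorphic in $\operatorname{int}Q$. For $0<t<1$, the dilate $g(tz)$ has the same form on a neighborhood of $Q$, so it lies in $\mathcal M$ by Runge's theorem. These dilates converge to $g$ in $C^\sigma(Q)$ as $t\uparrow1$.

For $f\in\mathcal F$ and a polynomial $p$, we have $pf-T_\ell(pf^{(\ell)})\in\mathcal P$. Since $T_\ell$ is bounded, this gives (1).

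Under the hypothesis of (2), density gives $T_\ell L^3\subset\mathcal M$. Every smooth $g$ satisfies $g-T_\ell\bar\partial^\ell g\in\mathcal P$, and therefore lies in $\mathcal M$. Smooth functions are dense, which proves (2). ∎

Put $w_0=w$ and $w_{s+1}(\alpha)=\int_0^\alpha w_s$. Define families of $s+1$ functions by

$$
\mathcal C_0=\{w\},\qquad \mathcal C_s=\{1,\alpha,\dots,\alpha^{s-1},w_s\}\quad(s\ge1).
$$

Lemmas 3.1 and 3.2, with $\ell=s$ and $\mathcal F=\{w_s\}$, give the following.

**Corollary 3.3.** *For $s\ge1$, the family $\mathcal C_s$ consists of $C^{s-1,1}$ functions and generates $C(Q)$. For every $s\ge0$, it generates $L^3(Q)$.*

For vector-valued functions, one could use a copy of $\mathcal C_{k+1}$ in each component. The next proposition does better by letting the components share generators at different frequencies.

**Proposition 3.4.** *Let $r\ge1$ and $k\in\mathbb N$. In each case below, there is a real matrix function $F(\alpha)$ with $r$ rows, of class $C^{k,\theta}$ for all $\theta<1$, whose first $r$ columns form $I_r$.*

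1. *$F$ has $N(r,k)$ columns, and they generate $C(Q,\mathbb C^r)$.*
2. *$F$ has $r(k+1)+1$ columns, and they generate $C^k(Q,\mathbb C^r)$.*

*Proof.* Take $(\sigma,\ell)=(0,\lfloor k/2\rfloor+1)$ in case (1) and $(\sigma,\ell)=(k,k+1)$ in case (2). Put $s=k+1-\ell$. In both cases $\sigma<\ell$ and $0\le s\le\ell-\sigma$. Define

$$
W(\alpha)=\sum_{\nu\ge1}a_\nu\cos(2^\nu\alpha)\,\mathbf e_{i(\nu)},
\qquad a_\nu=\nu\,2^{-(\ell-\sigma)\nu},
$$

where $i(\nu)\in\{1,\dots,r\}$ is congruent to $\nu$ modulo $r$. The series converges in $C^{\ell-\sigma-1,\theta}$ for every $\theta<1$.

For each $c\in\mathcal C_s$, let $f_c$ be a real $\ell$-fold primitive of $cW$. The product $cW$ is bounded if $s=0$, and is of class $C^{s-1,\theta}$ if $s\ge1$. Hence $f_c\in C^{k,\theta}$.

The columns of $F$ are the functions $\alpha^j\mathbf e_i$ with $j<\ell$, followed by the $f_c$. There are $r\ell+s+1$ of them, which is the required number in each case. We apply Lemma 3.2 with $\mathcal F=\{f_c\}$. By Corollary 3.3, $\mathcal N$ contains $hW$ for every $h\in L^3(Q)$. Therefore

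$$
T_\ell(hW)\in\mathcal M\qquad\text{for all }h\in L^3(Q). \tag{3.1}
$$

Fix a scalar function $\varphi\in C_c^\infty(\operatorname{int}Q)$. We claim that

$$
\|T_\ell(\varphi e^{\mathrm it\alpha})\|_{C^\sigma(Q)}\le C_\varphi|t|^{\sigma-\ell}
\qquad(t\in\mathbb R,\ |t|\ge1). \tag{3.2}
$$

To see this, truncate the formal expansion of $(\bar\partial+\mathrm it)^{-\ell}\varphi$ by setting

$$
\psi=\sum_{j<\ell}\binom{-\ell}{j}(\mathrm it)^{-\ell-j}\bar\partial^j\varphi .
$$

Then $\bar\partial^\ell(\psi e^{\mathrm it\alpha})=e^{\mathrm it\alpha}(\bar\partial+\mathrm it)^\ell\psi=(\varphi+\rho)e^{\mathrm it\alpha}$, where $\|\rho\|_\infty=O(|t|^{-\ell})$. Since $\psi$ has compact support in $\operatorname{int}Q$,

$$
T_\ell(\varphi e^{\mathrm it\alpha})=\psi e^{\mathrm it\alpha}-T_\ell(\rho e^{\mathrm it\alpha}).
$$

The two terms have $C^\sigma$ norms $O(|t|^{\sigma-\ell})$ and $O(|t|^{-\ell})$, which proves (3.2).

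Now fix $i$, take $\nu$ with $i(\nu)=i$, and put $h_\nu=2a_\nu^{-1}\varphi e^{-\mathrm i2^\nu\alpha}$. Expand the cosines in $h_\nu W$ into exponentials. One term equals $\varphi\mathbf e_i$. Every other term has the form $a_{\nu'}a_\nu^{-1}\varphi e^{\mathrm it\alpha}\mathbf e_{i(\nu')}$ with $|t|=|\pm2^{\nu'}-2^\nu|\ge2^{\nu-1}$. Since $\sum a_{\nu'}<\infty$, (3.2) gives

$$
\|T_\ell(h_\nu W)-T_\ell(\varphi\mathbf e_i)\|_{C^\sigma(Q)}
\le Ca_\nu^{-1}2^{-(\ell-\sigma)\nu}=C/\nu .
$$

Letting $\nu\to\infty$ and using (3.1), we obtain $T_\ell(\varphi\mathbf e_i)\in\mathcal M$. Lemma 3.2(2) completes the proof. ∎

**Theorem 3.5.** *Let $A\in C^k(K,\mathbb R^{n\times n})$ have the form (2.2), and let $B\in C^k(K,\mathbb R^{n\times r})$ satisfy the rank condition. Choose $Q$ with $\mathcal K\subset\operatorname{int}Q$, and let $F$ be as in Proposition 3.4(1). Let $B^+$ have the columns*

$$
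b_j^+=\sum_{i=1}^rF_{ij}\Big(\frac{A+A^*}{2}\Big)\,b_i,\qquad j=1,\dots,N(r,k).
$$

*Then $B^+$ is real and of class $C^k$, its first $r$ columns are those of $B$, and $(A,B^+)$ is uniformly ensemble controllable. If $r=1$, one may instead take for $F$ the row formed by $\mathcal C_{k+1}$.*

*Proof.* The matrix $\frac12(A+A^*)$ is real and diagonal, so the first two assertions are clear. On $Z$ we have $b^+=b\,F(\Re\xi)$. The reachable set thus consists of the functions $b\,(h\circ\xi)$ with $h(z)=F(\alpha)p(z)$. These $h$ are dense in $C(Q,\mathbb C^r)$. Hence the closure of the reachable set contains $b\,(h\circ\xi)$ for every continuous $h$. By (2.3) and Theorem 2.3, it equals $C(Z)$. ∎

**Example 3.6.** Let $K$ be a compact subset of $\{(\alpha,\omega):\omega>0\}$. Consider oscillators with independent dispersions in damping and frequency,

$$
\frac{\mathrm d}{\mathrm dt}X=\begin{bmatrix}\alpha&-\omega\\ \omega&\alpha\end{bmatrix}X
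+\begin{bmatrix}1\\0\end{bmatrix}\Big(u_0+\alpha u_1+\dots+\alpha^ku_k+w_{k+1}(\alpha)u_{k+1}\Big).
$$

Here $\xi$ is injective, and the first column alone satisfies (2.3). By Theorem 3.5, the ensemble is uniformly controllable. It has $k+2$ inputs and a $C^{k,1}$ control matrix. For $k=0$, two inputs with Lipschitz coefficients control a whole rectangle of oscillators. ■

## 4. The Number of Inputs Required by Two-Parameter Ensembles

In this section, we show that the count (1.1) is optimal. For an $r\times m$ matrix function $M$ of class $C^j$ on a planar domain, put

$$
J_j=\begin{bmatrix}M\\ \bar\partial M\\ \vdots\\ \bar\partial^jM\end{bmatrix}.
$$

If $p$ is holomorphic, then $J_jp$ lists the derivatives $\bar\partial^i(Mp)$ for $i\le j$. The first obstruction occurs when these derivatives determine $p$.

**Lemma 4.1.** *Suppose $M$ is of class $C^j$ near $z_0$ and $\operatorname{rank}J_j(z_0)=m$. Let $D$ be a sufficiently small closed disc centered at $z_0$. Then the functions $Mp$, with $p$ holomorphic near $D$, are not dense in $L^1(D,\mathbb C^r)$.*

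*Proof.* Let $M_\zeta$ be the Taylor polynomial of $M$ of degree $j$ at $\zeta$. For $z,\zeta\in D$ we have

$$
|M(z)-M_\zeta(z)|\le\varepsilon|z-\zeta|^j,
$$

where $\varepsilon$ tends to zero with the radius of $D$. We take this radius to be at most $1$.

The function $g=M_\zeta p$ solves the elliptic equation $\bar\partial^{j+1}g=0$. By the interior estimates for this equation and scaling, for every disc $D(\zeta,t)\subset D$,

$$
|\bar\partial^ig(\zeta)|\le C_j\,t^{-i-2}\|g\|_{L^1(D(\zeta,t))}\qquad(i\le j).
$$

Moreover $\bar\partial^ig(\zeta)=\bar\partial^iM(\zeta)\,p(\zeta)$, and $J_j(\zeta)$ has a left inverse bounded uniformly near $z_0$. Hence

$$
t^{j+2}|p(\zeta)|\le C\Big(\|Mp\|_{L^1(D)}+\varepsilon\,t^{j+2}\sup_{D(\zeta,t)}|p|\Big),
$$

with $C$ independent of the small disc $D$.

Put $\Theta=\sup_{\zeta\in D}\operatorname{dist}(\zeta,\partial D)^{j+2}|p(\zeta)|$, which is finite. Taking $t=\frac12\operatorname{dist}(\zeta,\partial D)$ gives

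$$
\Theta\le2^{j+2}C\big(\|Mp\|_{L^1(D)}+\varepsilon\Theta\big).
$$

For small $D$ the last term can be absorbed, so $\Theta\le C'\|Mp\|_{L^1(D)}$. Every $L^1$ limit of functions $Mp$ is therefore essentially bounded on the concentric disc of half the radius. This rules out density. ∎

**Proposition 4.2.** *Let $\Omega$ be an open disc and $M\in C^k(\Omega,\mathbb C^{r\times m})$. Suppose that $\{Mp:p\in\mathbb C[z]^m\}$ is dense in $L^1(D,\mathbb C^r)$ for every closed disc $D\subset\Omega$. Then $m\ge N(r,k)$.*

*Proof.* The hypothesis passes to smaller discs. We may therefore assume that $J_0,\dots,J_k$ have constant ranks $\rho_0\le\dots\le\rho_k$.

*Step 1: for $j=\lfloor k/2\rfloor$, we have $\rho_j=r(j+1)$.* Suppose not. The matrix $J_j$ has constant rank and is of class $C^{k-j}\subset C^j$. So, on a smaller disc, there is a nowhere zero $C^j$ row $a=(a_0,\dots,a_j)$ with $aJ_j=0$.

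The nonzero differential operator $Pg=\sum_ia_i\bar\partial^ig$ annihilates every $Mp$. For a suitable test function $\varphi$, the functional

$$
g\longmapsto\int\varphi\,Pg=\int\Big(\sum_{i\le j}(-\bar\partial)^i(\varphi a_i)\Big)g
$$

is nonzero. Its density is continuous with compact support, so it is bounded on $L^1$. This contradicts the hypothesis.

*Step 2: for $1\le j\le k$, we have $\rho_j>\rho_{j-1}$.* Suppose $\rho_j=\rho_{j-1}=\rho$, so that $J_j$ and $J_{j-1}$ have the same row space. After shrinking the disc and permuting the columns, this row space has a basis

$$
H=[\,I_\rho\ \ h\,]=SJ_{j-1},
$$

where $S$ is of class $C^1$. The rows of $\bar\partial H$ lie in the row space of $J_j$, so they are combinations of the rows of $H$. Their first $\rho$ entries vanish. Thus $\bar\partial H=0$, and $H$ is holomorphic.

Let $\widetilde M$ consist of the first $\rho$ columns of $M$. Then $M=\widetilde MH$, and the matrix $J_{j-1}$ formed from $\widetilde M$ has full column rank $\rho$. Since $Mp=\widetilde M(Hp)$, Lemma 4.1 contradicts the hypothesis.

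*Step 3.* Lemma 4.1 also gives $m>\rho_k$. By Steps 1 and 2, $\rho_k\ge r(\lfloor k/2\rfloor+1)+\lceil k/2\rceil$. ∎

The proof explains the two rates in (1.1). A relation of order at most $k/2$ has coefficients smooth enough to be integrated by parts, so each such order costs $r$ inputs. Each higher order costs only one.

**Theorem 4.3.** *Let $K\subset\mathbb R^d$ have nonempty interior, with $d\ge2$. Let $A$ be any drift of class $C^{\max(k,1)}$, and let $B\in C^k(K,\mathbb R^{n\times m})$. If $(A,B)$ is $L^1$-controllable, then $d=2$ and $m\ge k+2$. In particular, no $C^\infty$ pair on $K$ is $L^1$-controllable.*

*Conversely, every compact $K\subset\mathbb R^2$ carries a uniformly controllable ensemble with $n=2$, an affine drift, a $C^{k,1}$ control matrix, and $m=k+2$.*

*Proof.* The converse is Example 3.6 after a translation of $K$.

For the first assertion, choose a small ball in $K$ on which the number of distinct eigenvalues is constant. On this ball, an eigenvalue with Riesz projection $\Pi$ is given by $\lambda=\operatorname{tr}(A\Pi)/\operatorname{tr}\Pi$. It is therefore as smooth as $A$.

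Shrink the ball so that $A-\lambda I$ and the real differential $\mathrm d\lambda$ both have constant rank. After shrinking again, there is a nowhere zero left eigenvector $v$, as smooth as $A$. Apply the map $x\mapsto vx$ to $\mathcal L$. It follows that the functions $b\,p(\lambda)$, where $b=vB$ and $p\in\mathbb C[z]^m$, are dense in $L^1$ of every compact subset of the ball.

Suppose $\operatorname{rank}\mathrm d\lambda<d$. By the rank theorem, there are local $C^1$ coordinates $(y,t)$, with $y\in\mathbb R^{d-1}$ and $t\in[0,1]$, in which $\lambda$ does not depend on $t$. Consider the $m$ linear equations in $m+1$ unknowns

$$
\sum_{i=0}^mc_i(y)\int_0^1t^i\,b(y,t)\,\mathrm dt=0 .
$$

On a small box where their rank is constant, they have a continuous nowhere zero solution. The bounded nonzero function $\sum_ic_i(y)t^i$ then annihilates every $b\,p(\lambda)$, a contradiction.

Hence $\operatorname{rank}\mathrm d\lambda=d$. This forces $d=2$, and $\lambda$ is a local diffeomorphism. Proposition 4.2, applied to $M=b\circ\lambda^{-1}$ with $r=1$, gives $m\ge k+2$. ∎

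Thus $m\ge2$ inputs can give UEC with coefficients in $C^{m-2,1}$, but never with coefficients in $C^{m-1}$. We now determine the exact number of inputs for a prescribed drift.

**Definition 4.4 (Regular Drift).** A drift on a compact set $K\subset\mathbb R^2$ is *regular* if:

- $A=\operatorname{diag}\{G(\alpha_j,\omega_j)\}$, where each map $(\alpha_j,\omega_j)$ is $C^\infty$ near $K$ and has nonzero Jacobian on $K$;
- $\mu(A)$ is attained at some $\eta$ with $\gamma^{-1}(\eta)\subset\operatorname{int}K$.

The spectra of the blocks may overlap, cross the real axis, and separate the plane. The multiplicity is finite because $\xi$ is locally injective and $Z$ is compact.

**Theorem 4.5.** *Let $A$ be a regular drift, $\mu=\mu(A)$, and $k\in\mathbb N$. Let $\mathcal U$ be the set of $B\in C^k(K,\mathbb R^{n\times m})$ for which $(A,B)$ is uniformly ensemble controllable. Then:*

1. *$\mathcal U$ is nonempty if and only if*
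$$
m\ \ge\ \mu\left(\left\lfloor\tfrac k2\right\rfloor+1\right)+\left\lceil\tfrac k2\right\rceil+1 .
$$
2. *$\mathcal U$ is residual if $m>\mu(k+1)$, and nowhere dense otherwise.*

*Both statements also hold for $L^q$-controllability, $1\le q<\infty$.*

*Proof.* It suffices to prove the positive assertions for UEC and the negative assertions for $L^1$-controllability.

(Necessity): By Definition 4.4, $\xi$ has $\mu$ smooth local inverses $\phi_i:\Omega\to\operatorname{int}K\times\{1,\dots,n\}$ on some disc $\Omega$, with disjoint images. We may assume that $\Omega$ misses the real axis.

For each closed disc $D\subset\Omega$, the map $y\mapsto(y\circ\phi_i)_i$ sends $L^1(Z)$ continuously onto $L^1(D,\mathbb C^\mu)$. It takes $b\,p(\xi)$ to $Mp$, where $M=[\,b_j\circ\phi_i\,]$. By Proposition 4.2, $L^1$-controllability requires $m\ge N(\mu,k)$.

Now fix $z_0\in\Omega$. The map $B\mapsto J_k(z_0)\in\mathbb C^{\mu(k+1)\times m}$ is continuous and real-linear. It is onto, because the reality of $B$ only links the values over $\Omega$ to those over the conjugate disc. If $m\le\mu(k+1)$, the condition $\operatorname{rank}J_k(z_0)=m$ therefore defines an open dense set of control matrices. None of them gives $L^1$-controllability, by Lemma 4.1.

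(Sufficiency): Lemma A.1 provides a smooth real control matrix with $\mu$ columns that satisfies the rank condition. Let $b$ be the corresponding row on $Z$. Theorem 3.5, followed by the addition of zero columns, completes the proof of (1).

For (2), let $m>\mu(k+1)$. The set of $B$ for which a fixed target lies at distance less than $1/j$ from $\mathcal L$ is open. By separability, $\mathcal U$ is a $G_\delta$ set. It remains to prove that $\mathcal U$ is dense. We use a matrix version of the standard device of applying polynomials to a cyclic vector.

Choose $Q$ with $\mathcal K\subset\operatorname{int}Q$. The bounded map

$$
C^k(Q,\mathbb C^\mu)\to C^k(Z),\qquad h\mapsto b\,(h\circ\xi),
$$

is onto. Indeed, near any $\eta\in\mathcal K$, take the local inverses $\phi_i$ through the points of $Z_\eta$. The matrix $[\,b_j\circ\phi_i\,]$ has full row rank there, so the equation $b\,(h\circ\xi)=g$ has a local $C^k$ solution. A partition of unity in the $z$-plane joins these solutions.

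Take $F$ from Proposition 3.4(2), padded with zero columns to width $m$, and put $b^+=b\,F(\Re\xi)$. Then $\{b^+p(\xi)\}$ is dense in $C^k(Z)$. Taking real parts in the original coordinates, we see that the control matrices

$$
b^+P(\xi),\qquad P\in\mathbb R[z]^{m\times m},
$$

are dense in $C^k(K,\mathbb R^{n\times m})$. We show that two small perturbations of $P$ put such a matrix in $\mathcal U$.

First, fix $e\ge\max(1,\deg P)$. Among matrix polynomials of degree at most $e$, those whose determinant has $me$ simple zeros form a nonempty Zariski open set. We may therefore assume that $\det P$ has only simple zeros. At each of them, $P$ has rank $m-1\ge\mu$.

Second, replace $P$ by $SP$, where $S$ is a constant real matrix close to $I_m$. This does not move the zeros. At a zero $\eta\in\mathcal K$, let $V_\eta$ be the matrix of values of $b^+$ on $Z_\eta$. It has full row rank $\mu(\eta)\le\operatorname{rank}P(\eta)$. Hence $V_\eta SP(\eta)$ has full row rank for all $S$ outside a proper algebraic set. We choose $S$ so that this holds at every zero.

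For the new $P$, the identity $P\operatorname{adj}P=(\det P)I_m$ shows that the closed reachable set of $b^+P(\xi)$ contains $\det P(\xi)\,C(Z)$. An annihilating measure is thus supported on the finitely many fibers over the zeros of $\det P$. Polynomials in $\xi$ separate these fibers, and (2.3) holds on each of them. So the measure is zero, and $b^+P(\xi)\in\mathcal U$. ∎

**Example 4.6.** Let $K=[-2,-1]\times[1,3]$ and $A=\operatorname{diag}\{G(\alpha,\omega),G(\alpha,2\omega)\}$. This models a damped mode together with its second harmonic. The drift is regular with $\mu=2$, so two inputs suffice for the rank condition. Theorem 4.5 gives the following counts.

| Smoothness $k$ of $B$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| Fewest inputs for UEC | 3 | 4 | 6 | 7 | 9 |
| Fewest inputs for generic UEC | 3 | 5 | 7 | 9 | 11 |

**Example 4.7.** Let $K$ be the unit sphere in $\mathbb R^3$ and $A=G(\beta_1,\beta_2+2)$. The columns $\mathbf e_1$ and $\beta_3\mathbf e_1$ satisfy the rank condition. Theorem 3.5 gives UEC with $N(2,k)$ columns of class $C^k$. Proposition 4.2, applied to the two open hemispheres, shows that this number is minimal for this drift. ■

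## 5. UEC of Ensembles with Arbitrary Drift Vector Fields

In this section, we drop the form (2.2) and characterize the drifts for which some control matrix gives UEC. Spectral projections may now be unbounded near eigenvalue crossings. We handle this by stratifying the space of matrices.

**Theorem 5.1.** *Let $K\subset\mathbb R^d$ be compact, $k\in\mathbb N$, and $A\in C^k(K,\mathbb R^{n\times n})$. The following are equivalent:*

1. *$\mu(A)<\infty$.*
2. *Some continuous control matrix with finitely many columns gives UEC.*
3. *Some $C^k$ control matrix with finitely many columns gives UEC.*

*Proof.* Clearly (3) implies (2), and we saw in Section 2 that (2) implies (1). Assume (1), and choose $Q$ with $\mathcal K\subset\operatorname{int}Q$.

*Step 1: generators on the spectrum.* Put

$$
\mathcal Z=\{(\beta,\lambda)\in K\times\mathbb C:\det(A(\beta)-\lambda I)=0\}.
$$

This set is compact, and each fiber of $(\beta,\lambda)\mapsto\lambda$ has at most $\mu(A)$ points. Let $\mathcal B$ be the finite set of products of a vector $\mathbf e_i\in\mathbb R^n$ with a monomial in $\beta$ of degree less than $\mu(A)$. By polynomial interpolation, $\mathcal B$ spans all $\mathbb C^n$-valued functions on each fiber. By Theorem 2.3 and Corollary 3.3, the functions

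$$
p(\lambda)\,f(\Re\lambda)\,b(\beta),\qquad p\in\mathbb C[z],\quad f\in\mathcal C_{k+1},\quad b\in\mathcal B, \tag{5.1}
$$

span a dense subspace of $C(\mathcal Z,\mathbb C^n)$.

*Step 2: the control vector fields.* Let $\Sigma_s$ be the set of real $n\times n$ matrices with exactly $s$ distinct eigenvalues. Given $Y_0\in\Sigma_s$, surround its eigenvalues by disjoint closed discs of equal radius. For $Y$ in a small ball $U$ about $Y_0$, the corresponding Riesz projections $\Pi_1,\dots,\Pi_s$ are smooth and nonzero. Put $\lambda_i=\operatorname{tr}(Y\Pi_i)/\operatorname{tr}\Pi_i$. For $0\le j<n$ and $f\in\mathcal C_{k+1}$, define

$$
\Phi^U_{j,f}(Y)=\sum_{i=1}^sf(\Re\lambda_i)\,(Y-\lambda_iI)^j\,\Pi_i .
$$

This function is of class $C^k$. It is real because conjugation permutes its terms. On $U\cap\Sigma_s$, the $\lambda_i$ are exactly the eigenvalues of $Y$.

Choose countably many such balls $U_\nu$ and nonnegative functions $\chi_\nu\in C_c^\infty(U_\nu)$ so that the sets $\{\chi_\nu>0\}$ cover $\Sigma_s$. Choose $\delta_\nu>0$ so small that the finitely many series

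$$
\psi_s=\sum_\nu\delta_\nu\chi_\nu,\qquad
\Phi_{s,j,f}=\sum_\nu\delta_\nu\chi_\nu\Phi^{U_\nu}_{j,f}
$$

converge in the $C^k$ norm. We also require $\sum_\nu\delta_\nu\max_i\sup_{U_\nu}\chi_\nu\|\Pi_i\|<\infty$.

Then $\Phi_{s,j,f}$ vanishes on $\Sigma_{s'}$ for $s'<s$. On $\Sigma_s$ we have $\psi_s>0$ and

$$
\Phi_{s,j,f}(Y)=\psi_s(Y)\sum_\lambda f(\Re\lambda)\,(Y-\lambda I)^j\,\Pi_\lambda ,
$$

where $\lambda$ runs over the distinct eigenvalues and $\Pi_\lambda$ is the spectral projection. Moreover, $\psi_s\Pi_\lambda$ is bounded on $\Sigma_s$.

Let $B$ have the columns $\Phi_{s,j,f}(A)\,b$, for $1\le s\le n$, $0\le j<n$, $f\in\mathcal C_{k+1}$, and $b\in\mathcal B$. It is real and of class $C^k$.

*Step 3: there is no annihilator.* Suppose the functional $x\mapsto\int_Kvx\,\mathrm d\varrho$ annihilates $\mathcal L$, where $\varrho$ is a finite positive measure and $v$ is a bounded Borel row vector. We prove that $v=0$ almost everywhere on $K_s=A^{-1}(\Sigma_s)$, by descending induction on $s$.

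Assume this holds for all larger values of $s$. We show, by descending induction on $j$, that almost everywhere on $K_s$,

$$
v\,(A-\lambda I)^j\,\Pi_\lambda=0\qquad\text{for every eigenvalue }\lambda. \tag{5.2}
$$

This is true for $j=n$. Suppose it is true for $j+1$, and put $v_\lambda=v(A-\lambda I)^j\Pi_\lambda$. Then $v_\lambda A=\lambda v_\lambda$. Define

$$
\Lambda(g)=\int_{K_s}\psi_s(A)\sum_\lambda v_\lambda\,g(\beta,\lambda)\,\mathrm d\varrho(\beta),
\qquad g\in C(\mathcal Z,\mathbb C^n).
$$

The integrand is measurable, since eigenvalues and projections are locally continuous on $\Sigma_s$. The functional $\Lambda$ is bounded by Step 2.

For $g$ of the form (5.1),

$$
\Lambda(g)=\int_Kv\,p(A)\,\Phi_{s,j,f}(A)\,b\,\mathrm d\varrho=0 .
$$

Here we used that $\Phi_{s,j,f}(A)$ vanishes on the lower strata and that $v$ vanishes on the higher ones. By Step 1, $\Lambda=0$.

Now take $g=\lambda^ix(\beta)$, with $x$ continuous and $0\le i<s$. We obtain $\sum_\lambda\lambda^iv_\lambda=0$ almost everywhere on $K_s$. The Vandermonde matrix of the $s$ distinct eigenvalues is invertible, so every $v_\lambda$ vanishes. This proves (5.2).

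For $j=0$, summing (5.2) over $\lambda$ gives $v=0$ almost everywhere on $K_s$. Thus the functional is zero, and $\mathcal L$ is dense. ∎

**Example 5.2.** Consider the mass–spring–damper drift

$$
A(c,\kappa)=\begin{bmatrix}0&1\\-\kappa&-c\end{bmatrix},\qquad(c,\kappa)\in K.
$$

If $K\subset\{c^2\le4\kappa\}$, then an eigenvalue $\eta$ determines $(c,\kappa)=(-2\Re\eta,|\eta|^2)$, so $\mu(A)=1$. For every finite $k$, some $C^k$ control matrix therefore gives UEC, despite the Jordan blocks at critical damping. If $K$ also has interior, no $C^\infty$ control matrix does, by Theorem 4.3.

If instead $K$ contains an open set of overdamped systems, then some real eigenvalue is constant along a segment. In that case $\mu(A)=\infty$, and no continuous control matrix gives UEC. ■

## 6. Conclusion

Two-parameter linear ensembles can be uniformly controllable, but each additional derivative of the coefficients costs inputs. For regular drifts, the rank condition needs $\mu$ inputs, UEC with a $C^k$ control matrix needs exactly $N(\mu,k)$, and generic UEC needs exactly $\mu(k+1)+1$. For arbitrary $C^k$ drifts, finitely many inputs suffice exactly when the spectral multiplicity is bounded.

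We have not determined the exact count in the presence of Jordan blocks, and the construction in Section 5 is not economical. Our results are also qualitative, in that they give no bound on the size of the controls.

## Appendix A

**Lemma A.1.** *Every regular drift admits a real $C^\infty$ control matrix with $\mu=\mu(A)$ columns that satisfies the rank condition.*

*Proof.* Let $U\supset K$ be an open set on which the eigenvalues are smooth local diffeomorphisms. Give $\widetilde Z=U\times\{1,\dots,n\}$ the complex structure for which $\xi$ is locally biholomorphic. Its components are noncompact Riemann surfaces.

Let $\tau$ exchange the two copies of $U$ belonging to each block, so that $\xi\circ\tau=\bar\xi$. Call a function $y$ *real* if $y\circ\tau=\bar y$. Such functions correspond to $\mathbb R^n$-valued vector fields.

On a noncompact Riemann surface, a holomorphic function can take prescribed values on any finite set [8, §26]. We apply this to one copy of $U$ for each block and extend by symmetry. It follows that a real holomorphic function on $\widetilde Z$ can be prescribed on any finite set $S$ with $S\cap\tau S=\emptyset$.

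For $\eta\in\mathcal K$, let $\phi_1,\dots,\phi_{\mu(\eta)}$ be the local inverses of $\xi$ through the points of $Z_\eta\subset Z$. On a small disc $D_\eta$ about $\eta$, their images are disjoint and, by compactness, cover $Z\cap\xi^{-1}(D_\eta)$.

For a row $b=(b_1,\dots,b_\mu)$ of real functions holomorphic near $Z$, put

$$
M_\eta=[\,b_j\circ\phi_i\,],\qquad
\delta(\eta)=\dim_{\mathbb C}\big(\mathcal O_\eta^{\mu(\eta)}/M_\eta\mathcal O_\eta^{\mu}\big),
$$

where $\mathcal O_\eta$ is the ring of holomorphic germs at $\eta$. Condition (2.3) holds at $\eta$ if and only if $\delta(\eta)=0$.

*We can make $\sum_\eta\delta(\eta)$ finite.* Cover $\mathcal K$ by finitely many of the discs $D_\eta$, each shrunk to half its radius. In each of them pick a nonreal point $\zeta_\eta$, so that these points and their conjugates are all distinct. By interpolation, choose $b$ with $M_\eta(\zeta_\eta)=[\,I\ \ 0\,]$ for each of these discs.

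Then $M_\eta$ has full row rank outside a discrete subset of $D_\eta$. For $\eta'\in D_\eta\cap\mathcal K$, the matrix $M_{\eta'}$ consists of some of the rows of $M_\eta$. Hence $\delta$ is finite everywhere and vanishes outside a finite set.

*If the sum is positive, we can lower it.* Suppose $\delta(\eta)>0$. Multiplication by $z-\eta$ is nilpotent on the quotient defining $\delta(\eta)$. So there is a germ $g\notin M_\eta\mathcal O_\eta^\mu$ with $(z-\eta)g=M_\eta h$ for some germ $h$. The constant vector $c=h(\eta)$ satisfies

$$
M_\eta(\eta)\,c=0,\qquad \frac{M_\eta c}{z-\eta}\notin M_\eta\mathcal O_\eta^\mu. \tag{A.1}
$$

If $\eta$ is real, then $Z_\eta$ is $\tau$-invariant, and $\ker M_\eta(\eta)$ is invariant under conjugation. One of $\Re c$ and $\Im c$ then satisfies (A.1), so in this case we take $c$ real. In either case, rescale $c$ so that $c_j=1$ for some $j$.

Let $\pi_\eta$ be the minimal polynomial of $\eta$ over $\mathbb R$. Let $\tilde c(z)$ be the real polynomial vector of degree less than $\deg\pi_\eta$ with $\tilde c(\eta)=c$. Its $j$th entry is identically $1$. Replace $b_j$ by

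$$
\frac{b\,\tilde c(\xi)}{\pi_\eta(\xi)}.
$$

The numerator is real and vanishes on $Z_\eta$, hence also on $Z_{\bar\eta}$. So the new function is real and holomorphic near $Z$.

The old $b_j$ is a combination of the new columns with coefficients in $\mathbb R[\xi]$. Therefore no value of $\delta$ increases. By (A.1), $\delta(\eta)$ strictly decreases. After finitely many such steps, $\delta$ vanishes identically. ∎
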